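\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\head}[1]{\vskip10pt\noindent\textbf{#1}}

\begin{document}

\begin{frontmatter}
\title{The Critical Tail Index of Extended T-process Regression on a Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Extended t-process regression (eTPR) was proposed as a robust version of
Gaussian process regression (GPR), with a squared exponential plus linear
kernel fitted by maximum likelihood. We determine how robust the fitted
predictor is on an equally spaced lattice of $n$ points with $p$ covariates.
Under independent $t$ errors with $\alpha$ degrees of freedom, the fitted
values are consistent if and only if $\alpha>\max\{1,2p/(p+2)\}$. For one
outlier at a random position, the critical size is $n^{\min(1,1/2+1/p)+o(1)}$.
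No parameter is confined to a compact set. The loss of robustness for
$p\geq3$ is caused by fitting a separate length scale to each covariate. With
a common length scale the threshold is one in every dimension, and we give it
for every grouping of the length scales. The exponent comes from an exact
determinant inequality, which holds at every point of an equally spaced line
and fails near the corner of a square. All results apply to GPR as well.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that we observe
\begin{equation}
y_i=f_0(x_i)+\epsilon_i \label{true}
\end{equation}
at $n$ points $x_i\in[0,1]^p$, with independent errors. To estimate $f_0$ in
the presence of outliers, Wang, Shi and Lee (2015) introduced the eTPR model,
in which a Gaussian signal and a Gaussian noise share one inverse gamma scale
factor; see also Shah \textit{et al}. (2014). They used the kernel
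\begin{equation}
k(u,v)=\theta_0\exp\Big(-\frac12\sum_{l=1}^p\theta_{1l}(u_l-v_l)^2\Big)
+\sum_{l=1}^p\theta_{2l}u_lv_l, \label{kernel}
\end{equation}
estimated its parameters and the noise level by maximum likelihood (ML), and
substituted them in the best linear unbiased predictor (BLUP). Their
simulations take the covariates from evenly spaced points. Robustness is tested
by using $t$ errors and by disturbing a randomly chosen response. This
suggests two questions. How few degrees of freedom can the errors have, and how
large can the disturbance be, before the fit becomes inconsistent?

For given parameters the BLUP is linear in the responses. Moreover, for the
kernel (\ref{kernel}) the fitted BLUPs of eTPR and GPR coincide (Wang
\textit{et al}., 2017), as happens in linear models (Breusch \textit{et al}.,
1997). So the questions are about the way in which the likelihood chooses the
kernel. Existing theory does not settle them. Altamirano \textit{et al}.
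(2024) showed that an outlier has unbounded influence on a GPR posterior with a
given kernel. Teckentrup (2020) and Wynne \textit{et al}. (2021) obtained rates
with estimated parameters, under boundedness conditions on the estimates.
Qaqish \textit{et al}. (2026) found the asymptotic distribution of the ML
estimator for a squared exponential kernel, with one length scale, a compact
parameter set and a correct Gaussian model. Karvonen and Oates (2023) showed
that an unrestricted length scale can degenerate for noiseless data. For heavy
tails, Mollenhauer \textit{et al}. (2025) proved optimal rates for kernel ridge
regression with a fixed kernel and three error moments. The closest results
with infinite variance concern time series. Mikosch \textit{et al}. (1995)
proved that the Whittle estimator of an ARMA model remains consistent, and
Fasen-Hartmann and Mayer (2020) showed that this can fail for sampled
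continuous-time models.

In this paper, we answer both questions for a full equally spaced lattice,
with the likelihood maximized over the whole parameter space. By analogy with
the sample mean, one may expect that any number of degrees of freedom above one
is enough. This is true for one or two covariates and false for three or more,
where the threshold is $2p/(p+2)$. The cause is a boundary effect, which the
separate length scales magnify. Boundary effects on lattices are known to bias
the Whittle approximation (Guyon, 1982). Here they act on the exact likelihood,
and they make the error of the fit diverge.

Section 2 studies the kernel on a lattice and gives the determinant inequality.
Section 3 treats parameter estimation, robustness and consistency. Examples are
in Section 4 and remarks in Section 5. The Appendix contains the proofs.

\section{Squared exponential kernel on a lattice}

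Let $m\geq3$ and $n=m^p$. The observations are indexed by
$i\in\{1,\ldots,m\}^p$, and $x_i=i/m$. Limits are taken as $m\to\infty$ with
$p$ fixed. Write $y$ and $f$ for the vectors of the $y_i$ and the $f_0(x_i)$,
$\ee_i$ for a coordinate vector, and $|\cdot|$ for the Euclidean norm. With
noise parameter $\phi$, put
\[
\Sigma=\big(k(x_i,x_j)\big)+\phi I,\qquad \bar H=I-\phi\Sigma^{-1}.
\]
The BLUP of $f$ is $\bar Hy$. The parameter space consists of all
$\phi,\theta_0,\theta_{2l}\in[0,\infty)$ and $\theta_{1l}\in[0,\infty]$ for
which $\Sigma$ is nonsingular, with $\infty\cdot0=0$ in (\ref{kernel}). The
boundary values are included only so that the maximum likelihood is attained.

We also allow the covariates to be divided into fixed groups, with
$\theta_{1l}$ constant within each group. For $p\geq2$ define
\[
d=\min\{|A|:\ A\subset\{1,\ldots,p\}\mbox{ is a union of groups and }|A|\geq2\},
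\]
and for $p=1$ put $d=1$. The original kernel (\ref{kernel}) has groups of size
one, so that $d=\min(p,2)$. A common length scale gives $d=p$.

As shown in Section 3.1, ML estimation amounts to minimizing
\begin{equation}
J=(\det\Sigma)^{1/n}\,y^T\Sigma^{-1}y . \label{J}
\end{equation}
To see what an outlier does, take the extreme data set $y=\ee_i$. Pure noise,
$\Sigma=I$, gives $J=1$. The likelihood prefers to read the spike as signal
exactly when some parameter gives $(\det\Sigma)^{1/n}(\Sigma^{-1})_{ii}<1$. On
a line, the squared exponential kernel never does so, even at an end point. Let
\[
K(N,q)=\big(e^{-(i-j)^2/(2q^2)}\big)_{1\leq i,j\leq N}.
\]

\head{Proposition 1}
\begin{itemize}
\item[(i)] \textit{Let $A=I+bK(m,q)$ with $b\geq0$ and $q>0$. Then for every $i$,
\[
\log(A^{-1})_{ii}+\frac1m\log\det A\geq0 .
\]
If $q\geq1$, the left side is at least $cm^{-1}[\min\{1,b\min(q,m)\}]^2$, for an
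absolute constant $c>0$.}
\item[(ii)] \textit{There are a nonempty open box $U\subset(0,1)^p$, a constant
$c>0$ and, for every large $m$, a parameter value with $\phi=1$ such that}
\[
\frac1n\log\det\Sigma+cm^{-d}\leq\bar H_{ii}\leq m^{-d}
\quad\mbox{\textit{whenever} }x_i\in U .
\]
\end{itemize}

Part (i) is not a consequence of stationarity alone. It fails at the middle of
three points if the only nonzero correlation is at lag two. Our proof
represents the determinants as non-collision probabilities of Brownian bridges.

In (ii), the case $p=1$ uses the linear term of the kernel. For $p\geq2$ we keep
$d$ length scales fixed and send the others to zero. This cuts the lattice into
uncorrelated slices of $m^d$ points, and $U$ lies near a corner in two of the
directions of a slice. A spike of height $t$ in $U$ then lowers $J$ by an amount
of order $t^2m^{-d}$, while fitting $f_0$ lowers it by an amount of order $n$.
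The two balance at
\begin{equation}
t^2=nm^d=n^{2/\alpha_*},\qquad\mbox{where}\quad \alpha_*=\frac{2p}{p+d}.
\label{crit}
\end{equation}
A gain on slices of dimension one would be larger still, but (i) excludes it.
Most of our work is to show that no other parameter value does substantially
better, so that (\ref{crit}) is the true threshold.

\section{Fitted eTPR models}

We assume throughout that $f_0$ is H\"older continuous with some positive
exponent and is not of the form $\delta^Tx$. The errors are independent copies
of a nonconstant variable $\epsilon$, which either has mean zero or is
symmetric about zero.

\subsection{Parameter estimation}

For fixed $\nu,\omega>0$, the eTPR log-likelihood is, up to a constant,
\[
-\frac12\log\det\Sigma-\Big(\frac n2+\nu\Big)\log\Big(1+\frac{s}{2\omega}\Big)
=-\frac n2\log J+\frac n2\log s-\Big(\frac n2+\nu\Big)\log\Big(1+\frac{s}{2\omega}\Big),
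\]
where $s=y^T\Sigma^{-1}y$. Rescaling $\Sigma$ changes neither $J$ nor $\bar H$,
and it moves $s$ to its best value $n\omega/\nu$. Hence the ML estimator
minimizes $J$, whatever $\nu$ and $\omega$ are. The Gaussian likelihood leads to
the same criterion. Let $\hat f=\bar Hy$ at any minimizer, and measure its error
by
\[
R_n=\frac1n|\hat f-f|^2 .
\]

\head{Proposition 2} \textit{With probability tending to one, $J$ attains its
minimum. At every minimizer,}
\[
|\hat f|^2\geq|y|^2-\min J .
\]

Thus any improvement of the likelihood over pure noise must show up in the
fitted values. To prove that the fit is large, it is enough to find one
parameter value with small $J$. We need not locate the ML estimator.

\subsection{Robustness against one outlier}

\noindent\textbf{Proposition 3} \textit{Let $E\epsilon^2<\infty$. Add a number
$t_n$ to one response, chosen uniformly at random and independently of the
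errors.}
\begin{itemize}
\item[(i)] \textit{If $|t_n|\leq n^\tau$ for some $\tau\in(0,1)$, there are
$c,C>0$ such that, with probability tending to one,}
\[
R_n\leq n^{-c}+(\log n)^C\,\frac{t_n^2}{nm^d}.
\]
\item[(ii)] \textit{There are $c,C>0$ such that, if $t_n^2\geq Cnm^d$, then}
\[
\liminf\Pr\Big(R_n\geq c\,\frac{t_n^2}{nm^d}\Big)>0 .
\]
\end{itemize}

An outlier of size $n^\tau$ therefore leaves the fit consistent if and only if
$\tau<1/\alpha_*$. In particular, the boundedness of the eTPR score at a fixed
parameter, noted by Wang \textit{et al}. (2015), does not carry over to the
fitted values.

\subsection{Consistency under heavy tails}

We return to the model (\ref{true}), without an added outlier. The following is
our main result.

\head{Proposition 4} \textit{Let $\alpha_*=2p/(p+d)$.}
\begin{itemize}
\item[(i)] \textit{If $E|\epsilon|^\alpha<\infty$ for some $\alpha\in(1,2]$,
there are $c,C>0$ such that, with probability tending to one,}
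\[
R_n\leq n^{-c}+(\log n)^C\,n^{2/\alpha-2/\alpha_*}.
\]
\item[(ii)] \textit{If $t^{\alpha_*}\Pr(|\epsilon|>t)$ does not tend to zero as
$t\to\infty$, then $\limsup\Pr(R_n>B)>0$ for every $B>0$.}
\item[(iii)] \textit{If $\epsilon$ is a multiple of a Student $t$ variable with
$\alpha>0$ degrees of freedom, then $R_n\to0$ in probability if and only if
$\alpha>\alpha_*$. For $\alpha\leq\alpha_*$,}
\[
\liminf\Pr\big(R_n\geq n^{2/\alpha-2/\alpha_*}\big)>0 .
\]
\end{itemize}

For $1<\alpha<\alpha_*$, part (i) shows that the exponent of divergence in (iii)
cannot be increased.

\section{Examples}

Table \ref{tab} lists values of (\ref{crit}). Errors with two degrees of freedom
are above the threshold for every $p$, although the margin tends to zero as $p$
grows. Cauchy errors are never above it. With ten covariates and $t_{1.5}$
errors, the kernel (\ref{kernel}) gives $R_n\geq n^{2/15}$ with probability
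bounded away from zero. For the same data, a common length scale gives a
consistent fit.

\begin{table}[!ht]
\caption{Critical degrees of freedom and critical size of one outlier.}
\label{tab}
\begin{center}
\begin{tabular}{llccc}
covariates & length scales & $d$ & $\alpha_*$ & outlier \\ \hline
1 & one & 1 & 1 & $n$ \\
2 & separate & 2 & 1 & $n$ \\
3 & separate & 2 & $6/5$ & $n^{5/6}$ \\
4 & separate & 2 & $4/3$ & $n^{3/4}$ \\
4 & groups of sizes 3 and 1 & 3 & $8/7$ & $n^{7/8}$ \\
10 & separate & 2 & $5/3$ & $n^{3/5}$ \\
$p$ & common & $p$ & 1 & $n$ \\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks}

On a lattice, the fitted eTPR predictor tolerates errors of infinite variance,
and outliers much larger than $\sqrt n$. This robustness does not depend on the
parameter $\nu$ of the t-process. Its extent is set by the number of covariates
and by the grouping of their length scales.

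Our results concern the error at the design points of a full lattice. Below the
threshold we show that failure has probability bounded away from zero, but we do
not find its limit, which may be small. For general error laws, it remains open
whether $t^{\alpha_*}\Pr(|\epsilon|>t)\to0$ is sufficient as well as necessary.

\section*{Appendix}

The letters $c,C$ denote positive constants and $L$ denotes a power of $\log n$.
They may change from line to line, and they never depend on $(\phi,\theta)$.
Asymptotic statements are for large $n$, and ``w.h.p.'' means with probability
tending to one. We write $\|\cdot\|$ for the operator norm and $\preceq$ for the
order of Hermitian matrices.

Call a parameter value \emph{regular} if $\phi,\theta_0>0$ and
$0<\theta_{1l}<\infty$ for all $l$. Regular values are dense, and $J$ and
$\bar H$ are continuous on the parameter space. For a regular value put
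\begin{gather*}
b=\theta_0/\phi,\quad \ell_l=\theta_{1l}^{-1/2},\quad q_l=m\ell_l,\quad
K_l=K(m,q_l),\quad K=K_1\otimes\cdots\otimes K_p,\\
G=bK,\quad M=(I+G)^{-1},\quad H=I-M,\quad D=\log\det(I+G).
\end{gather*}
Let $X$ be the $n\times p$ matrix with rows $x_i^T$, and
$\Theta=\mathrm{diag}(\theta_{2l}/\phi)$. Then $\Sigma/\phi=I+G+X\Theta X^T$ and
$\bar D:=\log\det(\Sigma/\phi)\geq D$. Note that $\tr\bar H\leq\bar D$.

\head{Proof of Proposition 1}: (i) By the formula of Karlin and McGregor (1959),
for $z_1<\cdots<z_r$ we have
\[
\det\big(e^{-(z_i-z_j)^2/2}\big)
=\Pr\{z_1+B_1(t)<\cdots<z_r+B_r(t)\mbox{ for all }t\in[0,1]\},
\]
where the $B_j$ are independent standard Brownian bridges. So this determinant
is nondecreasing in each gap $z_{j+1}-z_j$. Now expand
$\det\{I+b(e^{-(z_i-z_j)^2/2})\}$ in principal minors of the kernel matrix. The
coefficients are powers of $b$, so it too is nondecreasing in each gap.

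Let $D_r=\log\det(I+bK(r,q))$, $D_0=0$ and $a_r=D_r-D_{r-1}$. Removing $i$ from
$\{1,\ldots,m\}$ leaves $m-1$ points whose gaps are at least one. By Cramer's
rule,
\[
\log(A^{-1})_{ii}\geq D_{m-1}-D_m=-a_m .
\]
The number $a_r$ is the log variance of a term of a stationary Gaussian sequence
given its $r-1$ predecessors. Hence $a_r$ is nonincreasing, and for $2r\leq m$,
\[
\log(A^{-1})_{ii}+\frac{D_m}m\geq\frac1m\sum_{j=1}^m(a_j-a_m)
\geq\frac1m\sum_{j=1}^r(a_j-a_{j+r})=\frac{2D_r-D_{2r}}m\geq0 .
\]
Further, $2D_r-D_{2r}=-\sum_j\log(1-\rho_j^2)$, where the $\rho_j$ are the
canonical correlations of two adjacent blocks of $r$ terms. This is at least the
squared correlation of the two block sums. For $q\geq1$ take
$r=\lfloor\min(q,m/2)\rfloor\geq\min(q,m)/4$. All entries of $K(2r,q)$ are then
at least $e^{-2}$, so that correlation is at least $e^{-2}br/(1+br)$. This
proves (i).

(ii) If $p=1$, take $\Sigma=I+XX^T/n$. Then $\log\det\Sigma\to\log(4/3)<0.3$,
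while $n\bar H_{ii}=3x_i^2/4+o(1)$. So $U=(0.9,1)$ will do.

Let $p\geq2$, and number the covariates so that the first $d$ form a union of
groups. Take $\theta_2=0$, $\theta_0=b=0.3m^{-d}$, $\theta_{1l}=\ell^{-2}$ for
$l\leq d$, and $\theta_{1l}=\infty$ for $l>d$. The matrix $G=\Sigma-I$ is block
diagonal with blocks of size $m^d$, so $\|G\|\leq0.3$. We have
$G-G^2\preceq\bar H\preceq G$, and $\log(1+z)\leq z-0.4z^2$ on $[0,0.3]$. Thus
$\bar H_{ii}\leq b$, and, by Riemann sums, uniformly in $i$,
\begin{align*}
\bar H_{ii}-\frac1n\log\det\Sigma&\geq\frac{0.4}n\tr\,G^2-(G^2)_{ii}\\
&=0.09m^{-d}\Big\{0.4\,\bar a^{\,d}-\prod_{l\leq d}a(x_{i,l})+o(1)\Big\},
\end{align*}
where $a(u)=\int_0^1e^{-(u-v)^2/\ell^2}dv$ and $\bar a=\int_0^1a$. As
$\ell\to0$, we have $a(0)/\bar a\to1/2$ and $\sup a/\bar a\to1$. Fix a small
$\ell$, and then a small $r$, so that the product is at most $0.3\,\bar a^{\,d}$
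on $U=(0,r)^2\times(0,1)^{p-2}$. $\sharp$

\vskip10pt
We shall need two elementary formulas. The first follows from the Vandermonde
determinant and is used by Loh and Lam (2000):
\begin{equation}
-\frac1N\log\det K(N,q)=\gamma(N,q^2),\quad
\gamma(N,z)=-\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)\log(1-e^{-j/z}). \label{gam}
\end{equation}
Comparison with an integral gives $\gamma(N,z)\leq\pi^2z/6$, and differentiation
gives $0\leq\partial\gamma/\partial\log z\leq(N-1)/2$. The second is that, for
a standard normal $Z$,
\begin{equation}
E\min\Big\{1,\Big(\frac{Z^2}{4z}\Big)^N\Big\}\leq Ce^{-\psi_N(z)},\quad
\psi_N(z)=\begin{cases}2z,&2z\leq N,\\ N+N\log(2z/N),&2z\geq N.\end{cases}
\label{psi}
\end{equation}
To see this, put $a=\min(2z,N)$, and use $\min(1,t^N)\leq t^a$ and Stirling's
bound $E|Z|^{2a}\leq C(2a/e)^a$.

\head{Lemma 1} \textit{There is a deterministic unit vector $v$ with
$|v^Ty|\geq1/n$ w.h.p., with or without an added outlier, such that at every
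regular parameter value}
\[
J\geq\frac{e^{(\bar D-D)/n}(v^Ty)^2}{e^{-D/n}+Cne^{-\Gamma/5}},\qquad
\mbox{\textit{where} }\Gamma=-\frac1n\log\det K=\sum_l\gamma(m,q_l^2).
\]

\noindent\textbf{Proof}: Let $N=m-1$. Let $v_0$ be the unit vector proportional
to $((-1)^j\binom Nj)_{j=0}^N$, and $v=v_0\otimes\cdots\otimes v_0$. Then
$v^TX=0$. By (\ref{psi}),
\[
v_0^TK_lv_0=\binom{2N}N^{-1}E\Big(2\sin\frac Z{2q_l}\Big)^{2N}
\leq Cm\,e^{-\psi_N(q_l^2)} .
\]
The two bounds after (\ref{gam}) give $\gamma(m,z)\leq(\pi^2/12)\psi_N(z)$,
first for $2z\leq N$ and then for $2z\geq N$. Since $12/\pi^2>6/5$, it follows
that $v^TKv\leq Cne^{-6\Gamma/5}$. The Cauchy--Schwarz inequality gives
$J\geq e^{\bar D/n}(v^Ty)^2/(1+bv^TKv)$. Now use $e^{D/n}\geq be^{-\Gamma}$.

The Kolmogorov--Rogozin inequality (Rogozin, 1961) states that if each of $r$
independent variables puts mass at most $1-c$ on every interval of a given
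length, then their sum puts mass at most $C(cr)^{-1/2}$ on every such interval.
Since $\max_i|v_i|\to0$, the number of indices with $|v_i|\geq1/(2\sqrt n)$
tends to infinity. Apply the inequality to these $v_i\epsilon_i$, with length
$2/n$. The rest of $v^Ty$ is independent of them. $\sharp$

\head{Proof of Proposition 2}: Suppose that $v^Ty\neq0$, and for fixed $n$ take
a minimizing sequence of regular values. By Lemma 1, $\bar D-D$ is bounded, and
along a subsequence either $D$ or $\Gamma$ is bounded. In both cases $I+G$ has a
bounded condition number, and then so has $\Sigma$. Rescale so that
$\tr\,\Sigma=1$. A further subsequence converges to a parameter value with
nonsingular $\Sigma$, which is a minimizer.

If $\phi=0$ at a minimizer, then $\hat f=y$ and the inequality is trivial.
Otherwise put $\bar M=I-\bar H$ and $h=\tr\bar H/n$. Multiply $\theta_0$ and all
$\theta_{2l}$ by $e^s$, and set the derivative of $\log J$ at $s=0$ equal to
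zero. This gives the familiar condition
$y^T\bar M\bar Hy=h\,y^T\bar My$ (MacKay, 1992). As
$I=\bar M+\bar M\bar H+\bar H^2$ and $1+h\leq e^{\bar D/n}$,
\[
|y|^2=(1+h)\,y^T\bar My+|\hat f|^2\leq J+|\hat f|^2 .\qquad\sharp
\]

\head{Setting for the upper bounds}: In Lemmas 2--6 we treat heavy tails and an
outlier together. Let $E|\epsilon|^\alpha<\infty$ with $1<\alpha\leq2$, and let
\[
y=f+\xi,\qquad \xi=(\epsilon_i)+t_n\ee_{i_0},\qquad S=|\xi|^2,
\]
where $|t_n|\leq n^{1/\alpha}$ and $i_0$ is a uniform index independent of the
errors. The coordinates of $\xi$ are exchangeable. W.h.p.
$cn\leq S\leq Ln^{2/\alpha}$, where the upper bound follows from
$S^{\alpha/2}\leq\sum|\xi_i|^\alpha$.

For martingale differences $W_j$, von Bahr and Esseen (1965) proved that
$E|\sum W_j|^\alpha\leq2\sum E|W_j|^\alpha$. With H\"older's inequality this
gives, for every deterministic vector $a$,
\begin{equation}
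E|a^T\xi|\leq Cn^{1/\alpha-1/2}|a| . \label{lin}
\end{equation}
Let $\bar\xi$ be the mean of the coordinates. Averaging over permutations gives,
for deterministic $0\preceq A\preceq I$,
\begin{equation}
E(\xi^TA\xi\mid\mbox{unordered values of }\xi)\leq n\bar\xi^2+2S\,\tr A/n,
\label{perm}
\end{equation}
and $n\bar\xi^2=O_p(n^{2/\alpha-1})$ by (\ref{lin}).

Put $\Lambda=(\log n)^{p+3}$. Call a regular parameter value \emph{moderate} if
$\log b\leq\Lambda$. Call a quantity \emph{negligible} if it is
$O(e^{-B\Lambda})$ for every fixed $B$, uniformly in the parameter. A negligible
quantity remains so after multiplication by fixed powers of $n$ and $e^\Lambda$.
At a moderate value, $M\succeq(1+ne^\Lambda)^{-1}I$ and $e^{D/n}\leq1+e^\Lambda$.
Finally, put
\[
\bar q_l=\min\{m,\max(1,q_l)\},\qquad Q=\prod_l\bar q_l .
\]
Thus $Q$ is the order of the number of design points within the range of the
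kernel, and $\|G\|\leq CbQ$.

\head{Lemma 2} \textit{The following hold uniformly over moderate parameter
values.}
\begin{itemize}
\item[(i)] \textit{$H_{ii}\leq L/Q$ for all $i$, and $D/n\leq L/Q$.}
\item[(ii)] \textit{$M_{ij}$ is negligible if $|i_l-j_l|\geq\Lambda^3q_l$ for
some $l$.}
\item[(iii)] \textit{$\max_i\sum_j|M_{ij}|\leq L\|M\|$.}
\item[(iv)] \textit{$M$ is at negligible distance from a fixed linear space
$\mathcal V$ of real symmetric matrices with $\dim\mathcal V\leq L$.}
\end{itemize}

\noindent\textbf{Proof}: Let $Z$ be standard normal in $R^p$, and let $\zeta$ be
the vector with entries $\zeta_j=\exp(\ii\sum_lZ_lj_l/q_l)$. Then
$G=bE(\zeta\zeta^*)$.

(i) We have $H_{ii}=\min_a\{|a|^2+(\ee_i-a)^TG(\ee_i-a)\}$. We try
$a=a_1\otimes\cdots\otimes a_p$. Put $N=\lceil\Lambda\rceil$. If
$\bar q_l\leq32N^2$, let $a_l=\ee_{i_l}$. Otherwise choose a window of
$r=\lfloor\bar q_l\rfloor$ consecutive levels containing $i_l$. Let $a_l$ be the
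weights of least norm on this window which reproduce the value at $i_l$ of every
polynomial $P$ of degree less than $N$. Then
$|a_l|^2=\max_PP(i_l)^2/\sum_jP(j)^2$. By Markov's inequality for derivatives of
polynomials, $|P|$ is at least half of its maximum over the window on a
subinterval of length $(r-1)/(4N^2)$. So in both cases
$|a_l|^2\leq CN^2/\bar q_l$ and $\sum_j|a_{l,j}|\leq CN$. Taylor's formula gives
\[
\Big|1-\sum_ja_{l,j}e^{\ii Z_l(j-i_l)/q_l}\Big|\leq CN|Z_l|^N/N!\,.
\]
Hence $(\ee_i-a)^TG(\ee_i-a)\leq b(CN)^{2p}2^N/N!$, which is negligible, and
$|a|^2\leq L/Q$. The bound for $D$ follows from
$D\leq\{1+\log(1+\|G\|)\}\tr H$.

For (ii) and (iv), let $w$ be a complex function with
$|w(Z)|\leq2e^{|Z|^2/4}$, and with $\mathrm{Re}\,w(Z)\geq0$ when
$|Z|\leq\Lambda$. Put $G_w=bE\{w(Z)\zeta\zeta^*\}$. The event $|Z|>\Lambda$ makes
a negligible contribution. So the Hermitian part of $G_w$ is at least $-I/2$,
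and
\begin{equation}
\|(I+G_w)^{-1}\|\leq2 . \label{sector}
\end{equation}

(ii) We use the conjugation argument of Combes and Thomas (1973). Take
$s=\pm1/\Lambda$ and $w=\exp(s^2/2-\ii sZ_l)$. Then
$(G_w)_{ij}=e^{s(i_l-j_l)/q_l}G_{ij}$, so $G_w$ is a diagonal conjugate of $G$.
Thus (\ref{sector}) gives $|M_{ij}|\leq2\exp\{-|i_l-j_l|/(\Lambda q_l)\}$.

(iii) By (ii), all but $LQ$ entries of a row are negligible. If the bound for
$H_{ii}$ in (i) is at most $1/2$, then $\|M\|\geq1/2$, and we use
$|H_{ij}|\leq(H_{ii}H_{jj})^{1/2}\leq L/Q$. Otherwise $Q\leq L$, and we use
$|M_{ij}|\leq\|M\|$.

(iv) Replacing $b$ by $be^{z_0}$ and $\theta_{1l}$ by $\theta_{1l}e^{z_l}$, with
small complex $z_0,\ldots,z_p$, turns $G$ into $G_w$ with
\[
w=\exp\Big[z_0+\frac12\sum_{l=1}^p\{(1-e^{-z_l})Z_l^2-z_l\}\Big].
\]
By (\ref{sector}), $M$ is a holomorphic function of
$(\log b,\log\theta_{11},\ldots,\log\theta_{1p})$, of norm at most 2, on the
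polydisc of radius $c\Lambda^{-2}$ about each moderate value. On the polydisc of
half this radius, its Taylor polynomial of degree $\lceil\Lambda^2\rceil$ in each
variable has negligible error. Clipping each real coordinate to
$[-\Lambda^2,\Lambda^2]$ changes $M$ negligibly, and $L$ of the smaller polydiscs
cover the clipped values. Let $\mathcal V$ be spanned by all their Taylor
coefficients. $\sharp$

\head{Lemma 3} \textit{W.h.p., for all moderate parameter values and all $u$ in
the span of $f$ and the columns of $X$,}
\[
\Big|\sum_{i\neq j}M_{ij}\xi_i\xi_j\Big|\leq Ln^{1/\alpha}\|M\|,\qquad
2|u^TM\xi|\leq\frac12u^TMu+Ln^{1/\alpha}\|M\| .
\]

\noindent\textbf{Proof}: By Auerbach's lemma, a normed space of dimension $N$
has a basis of unit vectors in which every vector of the unit ball has
coordinates of modulus at most one. Hence, if a random linear functional
satisfies $E|F(a)|\leq B$ for each $a$ in the unit ball, its supremum over that
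ball has expectation at most $NB$.

Give $\mathcal V$ the norm $\|A\|_\infty=\max_i\sum_j|A_{ij}|$. Two applications
of the von Bahr--Esseen inequality give
$E|\sum_{i\neq j}A_{ij}\epsilon_i\epsilon_j|^\alpha
\leq C\sum_{i,j}|A_{ij}|^\alpha\leq Cn\|A\|_\infty^\alpha$. The terms containing
$t_n$ have total absolute mean at most $C|t_n|\|A\|_\infty$. So w.h.p.
$|\sum_{i\neq j}A_{ij}\xi_i\xi_j|\leq Ln^{1/\alpha}\|A\|_\infty$ on all of
$\mathcal V$. Lemma 2(iii) and (iv) give the first assertion.

Next apply the same argument, with (\ref{lin}), to the Euclidean space spanned
by the vectors $Au$, $A\in\mathcal V$. It gives
\[
|u^TM\xi|\leq Ln^{1/\alpha-1/2}|Mu|\leq Ln^{1/\alpha-1/2}(\|M\|\,u^TMu)^{1/2}.
\]
Here the error in replacing $M$ by $A$ is a negligible multiple of $|u|$, and
hence of $|Mu|$. The second assertion follows because
$2/\alpha-1\leq1/\alpha$. $\sharp$

\vskip10pt
The next lemma is the main step. Unless $d$ length scales are long, whatever the
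likelihood gains near the boundary is outweighed by what it loses inside.

\head{Lemma 4} \textit{Put $\tilde M=e^{D/n}M$. W.h.p., every moderate parameter
value either has $Q\geq m^d/L$, or admits a number $\chi\geq0$ such that}
\begin{itemize}
\item[(a)] $\sum_i\xi_i^2\tilde M_{ii}\geq S(1+\chi/2)-1$;
\item[(b)] $\|\tilde M\|\leq L(1+\chi)$;
\item[(c)] \textit{either $\chi\geq1/(LQ)$ or $\tilde M\succeq cI$.}
\end{itemize}

\noindent\textbf{Proof}: Order the covariates so that
$\ell_1\geq\ell_2\geq\cdots$. Fix a large power $L_0\geq2\Lambda^3$ of $\log n$.
We distinguish two cases:
\[
\mbox{Case 1: }\ell_1\leq L_0^{-4};\qquad
\mbox{Case 2: }p\geq2,\ \ell_1>L_0^{-4},\ \ell_2\leq L_0^{-8}.
\]
If neither holds, at least $d$ length scales exceed $L_0^{-8}$, by the
definition of $d$. Then $Q\geq m^d/L$.

Call $i$ \emph{central} if $x_i$ is at distance at least $L_0^{-3}$ from the
boundary of the cube in Case 1, or at least $L_0^{-7}$ in Case 2. These are two
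fixed sets of indices. By exchangeability and Markov's inequality, w.h.p. the
noncentral indices carry a share of $S$ at most $L_0^{-2}$ and $L_0^{-6}$,
respectively. So (a) will follow from
\begin{equation}
\begin{aligned}
\tilde M_{ii}&\geq1+\chi-\mbox{(negligible)}&&\mbox{for central }i,\\
\tilde M_{ii}&\geq1-L_0^r\chi&&\mbox{for all }i,
\end{aligned}\label{two}
\end{equation}
with $r=1$ in Case 1 and $r=5$ in Case 2.

We compare the design with the infinite lattice $T=\mathbb Z^p$ in Case 1, and
with $T=\{1,\ldots,m\}\times\mathbb Z^{p-1}$ in Case 2. Let $G_T$ be the operator
on $\ell^2(T)$ with the same kernel as $G$, and $M_T=(I+G_T)^{-1}$. For central
$i$, extend $M\ee_i$ by zero to $T$. The vector $(I+G_T)M\ee_i-\ee_i$ vanishes on
the design. Outside the design it has negligible norm, by Lemma 2(ii) and the
Gaussian decay of the kernel, because $i$ is at least $2\Lambda^3q_l$ steps from
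the boundary in each extended direction. Hence
\begin{equation}
M_{ii}-(M_T)_{ii}\mbox{ is negligible for central }i. \label{local}
\end{equation}
Also, $G$ is a compression of $G_T$. Jensen's inequality for the spectral measure
of $G_T$ at each eigenvector of $G$ gives
\begin{equation}
D\geq\sum_{i\in\{1,\ldots,m\}^p}\{\log(I+G_T)\}_{ii}. \label{szego}
\end{equation}

In an extended direction the kernel has the Fourier symbol
\[
g_l(t)=\sum_{j\in\mathbb Z}e^{-j^2/(2q_l^2)+\ii jt}
=\sqrt{2\pi}\,q_l\sum_{j\in\mathbb Z}e^{-q_l^2(t+2\pi j)^2/2},\qquad|t|\leq\pi .
\]
For $q_l\leq m$, these two series show that
\begin{equation}
ce^{-\pi^2q_l^2/2}\leq g_l\leq C\bar q_l,\qquad |g_l'|\leq C\bar q_l^{\,2}g_l,
\qquad g_l(t)\geq c\bar q_l\ \mbox{ if }|t|\leq1/\bar q_l. \label{symbol}
\end{equation}
Below, $\int$ denotes the average over the frequencies.

\vskip5pt\noindent\textit{Case 1.} Put $g=b\prod_lg_l$, $w=\log(1+g)-D/n$ and
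$\chi=\int e^{-w}-1$. Since $(M_T)_{ii}=\int(1+g)^{-1}$, (\ref{local}) shows that
$\tilde M_{ii}-1-\chi$ is negligible for central $i$. By (\ref{szego}),
$\int w\leq0$. Therefore
\[
\chi\geq\int(e^{-w}-1+w)\geq0 .
\]
If $w\geq1$ on the whole box $\{|t_l|\leq1/\bar q_l\mbox{ for all }l\}$, then
$\chi\geq c/Q$. Lemma 2(i) then gives $\tilde M_{ii}\geq M_{ii}\geq1-L_0\chi$ for
all $i$. Otherwise $w\leq C$ everywhere, by (\ref{symbol}). In that case
$\tilde M\succeq cI$, and
\[
\frac1{\tilde M_{ii}}\leq(1+b)e^{-D/n}=\int e^w
\leq1+\int(e^w-1-w)\leq1+C\chi ,
\]
because $e^w-1-w\leq C(e^{-w}-1+w)$ when $w$ is bounded above. This proves
(\ref{two}) and (c).

For (b), suppose first that the bound for $H_{ii}$ in Lemma 2(i) is at most
$1/2$. Then $\|\tilde M\|\leq e^{D/n}\leq2\tilde M_{ii}\leq3(1+\chi)$, taking $i$
central. Otherwise $Q\leq L$, and $w$ is $L$-Lipschitz by (\ref{symbol}). Then
$\|\tilde M\|\leq\sup e^{-w}\leq L\int e^{-w}$.

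\vskip5pt\noindent\textit{Case 2.} Put $g=b\prod_{l\geq2}g_l$. The Fourier
transform in the last $p-1$ directions, and (\ref{szego}), give
\[
(M_T)_{ii}=\int\{(I+gK_1)^{-1}\}_{i_1i_1},\qquad
\frac Dn\geq\int\frac1m\log\det(I+gK_1).
\]
Apply Jensen's inequality to the first integral, and Proposition 1(i) at each
frequency. With (\ref{symbol}) and $\bar q_1\geq mL_0^{-4}$, this gives
\[
\log(M_T)_{ii}+\frac Dn\geq\frac cm\int\min(1,g\bar q_1)^2
\geq\frac{c\min(1,bQ)^2}{L_0^4Q}=:\chi .
\]
The first line of (\ref{two}) now follows from (\ref{local}). If $bQ\geq1$, then
$\chi\geq1/(LQ)$, and the second line follows from Lemma 2(i). If $bQ<1$, then
$\tilde M\succeq cI$. In this case $D\geq\tr\,G-\tr\,G^2/2\geq n(b-Cb^2Q)$, so
\[
\tilde M_{ii}\geq e^{D/n}/(1+b)\geq1-Cb^2Q\geq1-L_0^5\chi .
\]
Finally, $Q\geq mL_0^{-4}$, so $D/n\leq1$ by Lemma 2(i), and (b) holds. $\sharp$

\vskip10pt
For parameter values that are not moderate, we compare the fit with a polynomial
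regression. Let $\mathcal P$ be the family of projections
$\Pi=\Pi_1\otimes\cdots\otimes\Pi_p$, where $\Pi_l$ projects $R^m$ orthogonally
onto the polynomials of degree less than $r_l$, and $r_l\geq2$ is a power of two.
As $\Pi_l=I$ for $r_l\geq m$, the family has $O(\log^pn)$ members.

\head{Lemma 5} \textit{At a regular parameter value with $\log b>\Lambda$, there
is $\Pi\in\mathcal P$ such that $\bar H\preceq\Pi+n^{-3}I$ and
$D\geq c\Lambda\,\tr\,\Pi$.}

\vskip5pt\noindent\textbf{Proof}: Put $\lambda=\log b$. For a small constant
$c_0$, let $N_l$ be the largest $N\in\{1,\ldots,m\}$ with
$(N-1)\log(1+N\ell_l^2)\leq c_0\lambda$. We claim that
\[
\gamma(N,4Nx)\leq C(N-1)\log(1+x)\qquad\mbox{for all }x>0 .
\]
This is trivial for $N=1$. For $x\leq1$ it follows from
$\gamma(N,z)\leq\pi^2z/6$. For $x\geq1$ it follows from
$\gamma(N,z)\leq\sum_{j<N}\log(1+z/j)$ and $\sum_{j<N}\log(N/j)\leq N$.

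In direction $l$ choose $N_l$ levels with step
$\lfloor m/N_l\rfloor\geq m/(2N_l)$. Restricting to this sublattice can only
decrease $\det(I+G)$. By (\ref{gam}) and the claim, for small $c_0$,
\[
D\geq\Big\{\lambda-\sum_l\gamma(N_l,4N_l^2\ell_l^2)\Big\}\prod_lN_l
\geq\frac\lambda2\prod_lN_l .
\]
Let $r_l$ be the least power of two with $r_l\geq\max(8,3/c_0)N_l$. Then
$D\geq c\Lambda\,\tr\,\Pi$.

Suppose that $r=r_l<m$. Then $N_l<m$, so
$N_l\log(1+2N_l\ell_l^2)>c_0\lambda$. On $[0,1]$, the function
$e^{\ii Zx/\ell_l}$ is within $\{e|Z|/(2\ell_lr)\}^r$ of its Taylor polynomial of
degree $r-1$ at $x=1/2$. Use (\ref{psi}) with $z=(\ell_lr/e)^2$, and note that
$\psi_r(z)\geq r\log(1+2z/r)$. We obtain
\[
\tr\{(I-\Pi_l)K_l\}\leq Cm\exp\{-r\log(1+r\ell_l^2/4)\}\leq Cme^{-3\lambda}.
\]
Hence $\tr\{(I-\Pi)G\}\leq Cne^{-2\lambda}\leq n^{-4}$. Put
$A=G+X\Theta X^T$. Since $\Pi X=X$,
\[
A\preceq2\Pi A\Pi+2(I-\Pi)A(I-\Pi)\preceq2\|A\|\Pi+n^{-3}(I-\Pi).
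\]
As $\bar H=I-(I+A)^{-1}$ is increasing in $A$, the bound for $\bar H$
follows. $\sharp$

\head{Lemma 6} \textit{W.h.p., $nR_n\leq n^{1-c}+LSm^{-d}$.}

\vskip5pt\noindent\textbf{Proof}: We first find one parameter value with small
$J$. Take $b=1$, $\theta_2=0$ and all $\ell_l=\ell=n^{-a}$, where
$0<pa<2-2/\alpha$. Extend $f_0$ to a H\"older function of compact support.
Convolve it with $\ell^{-p}\varphi(\cdot/\ell)$, where $\varphi$ is a Schwartz
function of integral one whose Fourier transform is supported in the unit ball.
The result is uniformly within $C\ell^c$ of $f_0$. Its squared norm in the
reproducing kernel Hilbert space $\mathcal H$ of the kernel is at most
$C\ell^{-p}$, since the spectral density is at least $c\ell^p$ on the ball of
radius $1/\ell$. Thus
\[
f^TMf=\min_{g\in\mathcal H}\Big\{\sum_i(f_0(x_i)-g(x_i))^2+\|g\|_{\mathcal H}^2\Big\}
\leq n^{1-c}.
\]
Lemma 3 gives $y^TMy\leq S+n^{1-c}$, and Lemma 2(i) gives $D/n\leq Ln^{pa-1}$.
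As $S\leq Ln^{2/\alpha}$, we conclude that $\min J\leq S+n^{1-c_1}$ w.h.p., for
some $c_1>0$.

By continuity, it is now enough to prove that
\begin{equation}
|\bar Hy-f|^2\leq n^{1-c}+LSm^{-d} \label{goal}
\end{equation}
at all regular values with $J\leq S+2n^{1-c_1}$.

\vskip5pt\noindent\textit{Moderate values.} Here we assume only
$J\leq S+3n^{1-c_1}$. Put $z=\phi\Sigma^{-1}y$, $\delta=\Theta X^Tz$ and
$u=f-X\delta$. Then $z=M(u+\xi)$ and $\delta^TX^Tz\geq0$. Hence
\begin{equation}
J\geq(u+\xi)^T\tilde M(u+\xi),\qquad \bar Hy-f=H\xi-Mu . \label{split}
\end{equation}
In particular, $|\bar Hy-f|^2\leq2\xi^TH\xi+2u^TMu$. By Lemmas 2(i) and 3,
\begin{equation}
\xi^TH\xi\leq LS/Q+Ln^{1/\alpha}. \label{noise}
\end{equation}
If $Q\geq m^d/L$, use $\tilde M\succeq M$ in (\ref{split}). Lemma 3 gives
$J\geq S-\xi^TH\xi+u^TMu/2-Ln^{1/\alpha}$. Together with (\ref{noise}) this
proves (\ref{goal}).

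Otherwise Lemma 3 and parts (a) and (b) of Lemma 4 give
\[
J\geq S+\frac12S\chi+\frac12u^T\tilde Mu-Ln^{1/\alpha}(1+\chi).
\]
Since $S\geq cn$, it follows that $S\chi+u^T\tilde Mu\leq n^{1-c}$. The function
$f_0$ is not linear, so $|u|^2\geq cn$ for every $\delta$. This excludes the
second alternative in Lemma 4(c). Therefore $S/Q\leq LS\chi\leq Ln^{1-c}$, and
(\ref{goal}) follows from (\ref{noise}) and $u^TMu\leq u^T\tilde Mu$.

\vskip5pt\noindent\textit{Values with $\log b>\Lambda$.} Since $J\leq n^3$,
Lemma 1 shows that $\Gamma\leq C\log n$ or $D/n\leq C\log n$.

Suppose that $\Gamma\leq C\log n$. By (\ref{gam}), $\gamma(m,z)\geq c\min(z,m)$
for $z\geq1$. So every $q_l^2\leq C\log n$, and $K\succeq n^{-C}I$ by
(\ref{symbol}). Raise $\phi$ to $\theta_0e^{-\Lambda}$. The new covariance matrix
lies between $\Sigma$ and $(1+n^Ce^{-\Lambda})\Sigma$, and
$\|I-\bar H\|\leq n^Ce^{-\Lambda}$ both before and after. Thus $J$ and $\bar Hy$
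change by $o(1)$. The new value is moderate, so (\ref{goal}) holds.

Suppose that $D/n\leq C\log n$. By (\ref{lin}), (\ref{perm}) and a union bound,
w.h.p. every $\Pi\in\mathcal P$ satisfies, with $h=\tr\,\Pi/n$,
\[
\xi^T\Pi\xi\leq(\log n)^{p+1}Sh+Ln^{1/\alpha},\qquad
|f^T(I-\Pi)\xi|+|f^T\xi|\leq Ln^{1/\alpha}.
\]
Take $\Pi$ from Lemma 5. Then $h\leq C(\log n)^{-p-2}$, and
\[
y^T(I-\bar H)y\geq y^T(I-\Pi)y-1\geq S-(\log n)^{p+1}Sh-Ln^{1/\alpha}\geq S/2 .
\]
Multiplying by $e^{\bar D/n}\geq1+c\Lambda h$ gives
$J\geq S+c\Lambda Sh-Ln^{1/\alpha}$. Hence $Sh\leq n^{1-c}$, and so
$\xi^T\bar H\xi\leq n^{1-c}$. Expanding $y^T(I-\bar H)y\leq J$ now gives
\[
f^T(I-\bar H)f\leq J-S+\xi^T\bar H\xi+2|f^T\xi|+2|f|(\xi^T\bar H\xi)^{1/2}
\leq n^{1-c}.
\]
Since $|\bar Hy-f|^2\leq2\xi^T\bar H\xi+2f^T(I-\bar H)f$, this proves
(\ref{goal}). $\sharp$

\vskip10pt
We turn to the lower bounds, where no moment of $\epsilon$ is assumed unless
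stated. Let $U$ be the box of Proposition 1(ii), and let $H_0$ and $D_0$ be the
values of $\bar H$ and $\log\det\Sigma$ at the parameter given there. Then
$\tr H_0\leq D_0\leq nm^{-d}$.

\head{Lemma 7} \textit{There are $\eta,c,C_1>0$ with the following property. Let
$y=t\ee_i+z$, where}
\[
x_i\in U,\qquad t^2\geq C_1nm^d,\qquad |z|^2+m^dz^TH_0z\leq\eta t^2 .
\]
\textit{Then $R_n\geq ct^2/(nm^d)$ at every minimizer of $J$.}

\vskip5pt\noindent\textbf{Proof}: We have $|y|^2=t^2\{1+O(\sqrt\eta)\}$. Since
$(H_0)_{ii}\leq m^{-d}$, the Cauchy--Schwarz inequality gives
$y^TH_0y\geq t^2\{(H_0)_{ii}-2\sqrt\eta\,m^{-d}\}$. For small $\eta$,
Proposition 1(ii) therefore yields $y^TH_0y/|y|^2\geq D_0/n+cm^{-d}$. Thus
\[
\min J\leq e^{D_0/n}(|y|^2-y^TH_0y)\leq|y|^2\exp(-cm^{-d}).
\]
By Proposition 2, $|\hat f|^2\geq ct^2m^{-d}$. As $|f|^2\leq Cn$, the result
follows when $C_1$ is large. $\sharp$

\head{Proof of Proposition 3}: For (i), use Lemma 6 with
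$\alpha=\min(2,1/\tau)$, and note that $S\leq2t_n^2+Cn$ w.h.p. For (ii), put
$z=f+(\epsilon_i)$. The error vector has squared norm $O_p(n)$, and its quadratic
form in $H_0$ has mean $O(nm^{-d})$. Hence $|z|^2+m^dz^TH_0z\leq Cnm^d$ w.h.p.
Lemma 7 applies whenever the disturbed point lies in $U$, and the probability of
this tends to the volume of $U$. $\sharp$

\head{Proof of Proposition 4}: Part (i) is Lemma 6 with $t_n=0$, since
$S\leq Ln^{2/\alpha}$ and $nm^d=n^{2/\alpha_*}$.

Write $F(t)=\Pr(|\epsilon|>t)$. We first show that, for a small enough constant
$\kappa>0$, the conditions
\begin{equation}
nm^d\leq\kappa t^2,\qquad nE\min(\epsilon^2,t^2)\leq\kappa t^2 \label{cond}
\end{equation}
imply
\begin{equation}
\Pr\{R_n\geq ct^2/(nm^d)\}\geq c\,nF(t)-o(1), \label{low}
\end{equation}
where $c$ does not depend on $\kappa$. Fix $i$ with $x_i\in U$, and let
\[
z=f+\sum_{j\neq i}\epsilon_j1\{|\epsilon_j|\leq t\}\ee_j .
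\]
The truncated errors have bounded mean, because $\epsilon$ is integrable or
symmetric. Using $\|H_0\|\leq1$ and $\tr H_0\leq nm^{-d}$, we get
$E(|z|^2+m^dz^TH_0z)\leq C\kappa t^2$. Also $nF(t)\leq\kappa$. So with
probability at least $1/2$, all $|\epsilon_j|\leq t$ for $j\neq i$ and
$|z|^2+m^dz^TH_0z\leq\eta t^2$. Intersect this event with the independent event
$|\epsilon_i|>t$. On the intersection $y=\epsilon_i\ee_i+z$, and Lemma 7 applies
provided that the minimum is attained. These intersections are disjoint for
different $i$, and there are at least $cn$ of them. This proves (\ref{low}).

(ii) There are $c_2>0$ and arbitrarily large $T$ with $T^{\alpha_*}F(T)\geq c_2$.
Fix $a\in(\alpha_*,2)$. For each such $T$, choose $t\leq T$ at which $t^aF(t)$ is
at least half of its supremum over $[0,T]$. Then $t\to\infty$ with $T$, and
$t^{\alpha_*}F(t)\geq c_2/2$. Moreover, $F(u)\leq2(t/u)^aF(t)$ for $u\leq t$, so
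\[
E\min(\epsilon^2,t^2)=\int_0^t2uF(u)\,du\leq Ct^2F(t).
\]
For a small constant $s>0$, let $n=m^p$ be largest with $nF(t)\leq s$. Then
$nF(t)\to s$ and $nm^d=n^{2/\alpha_*}\leq(2s/c_2)^{2/\alpha_*}t^2$. For small
$s$, (\ref{cond}) holds and $ct^2/(nm^d)>B$. Now use (\ref{low}).

(iii) If $\alpha>\alpha_*$, apply (i) with a moment of order strictly between
$\alpha_*$ and $\min(\alpha,2)$. If $\alpha\leq\alpha_*$, then $\alpha<2$. So
$F(t)$ is of exact order $t^{-\alpha}$, and
$E\min(\epsilon^2,t^2)\leq Ct^{2-\alpha}$. Take $t=C_2n^{1/\alpha}$ with $C_2$
large. Then (\ref{cond}) holds for all large $n$, $nF(t)$ is bounded away from
zero, and $ct^2/(nm^d)\geq n^{2/\alpha-2/\alpha_*}\geq1$. The assertion follows
from (\ref{low}). $\sharp$

\section*{References}

\begin{enumerate}
\item Altamirano, M., Briol, F.-X. and Knoblauch, J. (2024), Robust and
conjugate Gaussian process regression. Proceedings of the 41st International
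Conference on Machine Learning.

\item Breusch, T.S., Robertson, J.C. and Welsh, A.H. (1997), The emperor's new
clothes: a critique of the multivariate $t$ regression model.
\textit{Statistica Neerlandica}, 51, 269-286.

\item Combes, J.M. and Thomas, L. (1973), Asymptotic behaviour of eigenfunctions
for multiparticle Schr\"odinger operators. \textit{Communications in
Mathematical Physics}, 34, 251-270.

\item Fasen-Hartmann, V. and Mayer, C. (2020), A note on estimation of
$\alpha$-stable CARMA processes sampled at low frequencies. arXiv:2009.04823.

\item Guyon, X. (1982), Parameter estimation for a stationary process on a
$d$-dimensional lattice. \textit{Biometrika}, 69, 95-105.

\item Karlin, S. and McGregor, J. (1959), Coincidence probabilities.
\textit{Pacific Journal of Mathematics}, 9, 1141-1164.

\item Karvonen, T. and Oates, C.J. (2023), Maximum likelihood estimation in
Gaussian process regression is ill-posed. \textit{Journal of Machine Learning
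Research}, 24. arXiv:2203.09179.

\item Loh, W.-L. and Lam, T.-K. (2000), Estimating structured correlation
matrices in smooth Gaussian random field models. \textit{Annals of Statistics},
28, 880-904.

\item MacKay, D.J.C. (1992), Bayesian interpolation. \textit{Neural
Computation}, 4, 415-447.

\item Mikosch, T., Gadrich, T., Kl\"uppelberg, C. and Adler, R.J. (1995),
Parameter estimation for ARMA models with infinite variance innovations.
\textit{Annals of Statistics}, 23, 305-326.

\item Mollenhauer, M., M\"ucke, N., Meunier, D. and Gretton, A. (2025),
Regularized least squares learning with heavy-tailed noise is minimax optimal.
arXiv:2505.14214.

\item Qaqish, A., Banerjee, S. and Li, D. (2026), Sharp asymptotic theory of
maximum likelihood estimation for Gaussian processes with an RBF kernel.
arXiv:2610.10080.

\item Rogozin, B.A. (1961), An estimate for concentration functions.
\textit{Theory of Probability and its Applications}, 6, 94-97.

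\item Shah, A., Wilson, A.G. and Ghahramani, Z. (2014), Student-t processes as
alternatives to Gaussian processes. Proceedings of the 17th International
Conference on Artificial Intelligence and Statistics, 877-885.

\item Teckentrup, A.L. (2020), Convergence of Gaussian process regression with
estimated hyper-parameters and applications in Bayesian inverse problems.
\textit{SIAM/ASA Journal on Uncertainty Quantification}, 8, 1310-1337.

\item von Bahr, B. and Esseen, C.-G. (1965), Inequalities for the $r$th absolute
moment of a sum of random variables, $1\leq r\leq2$. \textit{Annals of
Mathematical Statistics}, 36, 299-303.

\item Wang, Z., Shi, J.Q. and Lee, Y. (2015), Extended T-process regression
models. arXiv:1511.03402.

\item Wang, Z., Shi, J.Q. and Lee, Y. (2017), Extended T-process regression
models (revised and extended version). arXiv:1705.05125.

\item Wynne, G., Briol, F.-X. and Girolami, M. (2021), Convergence guarantees
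for Gaussian process means with misspecified likelihoods and smoothness.
\textit{Journal of Machine Learning Research}, 22. arXiv:2001.10818.
\end{enumerate}

\end{document}
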